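# Optimal dimensions of monotone and separating embeddings of multisets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order embeddings represent multisets by vectors, so that inclusion can be tested coordinate by coordinate. This article studies how many real coordinates are needed for multisets with at most $k$ elements. On an infinite ground set, the embedding must be random and is allowed to miss a given non-inclusion with probability $\delta$. We show that the optimal dimension is $\Theta_\varepsilon(k\ln(1/\delta))$ whenever $k\ge(1+\varepsilon)\log_2\ln(1/\delta)$, and that this threshold is sharp. If $\delta\to0$ and $\ln(1/\delta)=o(k)$, the optimal dimension is $(6/\pi^2+o(1))\,k\ln(1/\delta)$. For fixed $k\ge2$, the optimal error is doubly exponentially small in the dimension, and the largest ground set with an exact embedding is doubly exponentially large. We prove that both have the same rate as the largest $k$-independent family of sets. The lower bounds hold for all embeddings, and the upper bounds are attained by sum pooling.

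## 1. Introduction

Representing a partial order by the coordinatewise order of vectors is a basic tool of representation learning. It is used for entailment and caption retrieval [18] and for subgraph matching [19]. When the objects are multisets, the standard architecture is sum pooling [20], and the natural requirement is that $S\subseteq T$ hold exactly when $F(S)\le F(T)$.

Sarangi et al. [16] called such functions monotone and separating, and studied the least dimension in which they exist. For multisets of size at most $k$ over $n$ elements, they proved lower bounds of order $k$ and $\log\log n$, and an upper bound of order $(k+2)^{k+2}\log n$. They also showed that no such function exists on an infinite ground set. For that case they proposed parametric functions which are always monotone and which separate a given pair with high probability over the parameters.

These results leave the optimal dimension open in both settings. In the random setting, Bloom filters [3] embed sets with error $\delta$ in $O(k\ln(1/\delta))$ binary coordinates, and Carter et al. [4] showed that this many bits are necessary. Their argument counts bits, so it does not apply to real coordinates. We will see that its conclusion fails for real coordinates when $k$ is small.

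The finite setting is connected with order dimension. Dushnik [6] asked how many linear orders of $n$ elements are needed so that every element lies above any $k$ others in some order. This number also governs multisets; see Lewis and Souza [15] and Proposition 2.5 below. Hajnal's construction [17] bounds it by $O(k2^k\log\log n)$, and Füredi and Kahn [9] bounded it by $O(k^2\log n)$. Hoşten and Morris [11] determined it for $k=2$. Kierstead [13] proved lower bounds for general $k$, which give $(1-o(1))2^{k-2}\log_2\log_2 n$ for fixed $k$.

Our main result, Theorem 4.6, concerns the random setting. It determines the optimal dimension up to a constant factor above the threshold $k\approx\log_2\ln(1/\delta)$, and gives the leading constant $6/\pi^2$ when $\ln(1/\delta)=o(k)$. For the finite setting, Theorem 3.3 shows that Hajnal's construction, applied to a largest $k$-independent family, is asymptotically optimal for every fixed $k$. This improves Kierstead's bound for every fixed $k\ge3$. At and below the threshold, our explicit bounds still differ by a factor $O(k)$. For fixed $k$, we show that closing this gap is equivalent to the problem of Kleitman and Spencer [14] on $k$-independent families, which we do not solve.

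Section 2 gives the definitions and reduces both settings to questions about coordinatewise maxima. Section 3 treats finite ground sets, Section 4 treats infinite ground sets, and Section 5 concludes.

## 2. Basic knowledge of monotone and separating embeddings

Throughout, $k\ge2$, $m\ge1$ and $[m]=\{1,\dots,m\}$. Vectors are compared coordinatewise. We write $\log$ for the binary logarithm and $\ln$ for the natural logarithm. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ use $\ln$.

### 2.1 Embeddings of multisets

Let $\mathcal M_k(V)$ be the set of multisets over $V$ with at most $k$ elements. Both size and inclusion take multiplicities into account.

**Definition 2.1.** [16] Let $F:\mathcal M_k(V)\to\mathbb R^m$.

(1) $F$ is *monotone* if $S\subseteq T$ implies $F(S)\le F(T)$.

(2) $F$ is *separating* if $F(S)\le F(T)$ implies $S\subseteq T$.

(3) $F$ is a *sum pooling* if $F(S)=\sum_{v\in S}w(v)$ for some $w:V\to[0,\infty)^m$.

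For $|V|=n$, let $M(n,k)$ be the least $m$ for which a monotone and separating $F$ exists.

**Definition 2.2.** Fix an infinite set $V$. A *random embedding with error at most $\delta$* is a random function $F:\mathcal M_k(V)\to\mathbb R^m$ that is always monotone and satisfies
$$\Pr[F(S)\le F(T)]\le\delta\qquad\text{for every fixed pair }S\not\subseteq T.$$
Let $D(k,\delta)$ be the least $m$ for which one exists.

**Example 2.3.** Suppose that the $m$ coordinate functions of $F$ are independent and identically distributed. Fix a set $Z$ of $k+1$ elements. A monotone real function $f$ satisfies $f(\{x\})>f(Z\setminus\{x\})$ for at most one $x\in Z$. Hence, for some $x$, each coordinate separates this pair with probability at most $1/(k+1)$. The error is at least $(k/(k+1))^m$, so such embeddings need $m\ge k\ln(1/\delta)$.

### 2.2 Domination by coordinatewise maxima

**Definition 2.4.** For $x,y_1,\dots,y_j\in\mathbb R^m$, let
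$$R(x;y_1,\dots,y_j)=\{c\in[m]:x_c>y_{i,c}\text{ for all }i\le j\}.$$
For $j=0$ this set is $[m]$. If it is empty, we say that $x$ is *dominated* by $y_1,\dots,y_j$.

(1) A list of vectors is *$k$-separated* if no member is dominated by at most $k$ other members. Let $\nu_k(m)$ be the greatest length of such a list in $\mathbb R^m$.

(2) For a finitely supported distribution $\mu$ on $\mathbb R^m$, let $p_k(\mu)$ be the probability that $X$ is dominated by $Y_1,\dots,Y_k$, where these vectors are independent with law $\mu$. Let $p(m,k)=\inf_\mu p_k(\mu)$.

Note that $p_k(\mu)$ is nondecreasing in $k$.

**Proposition 2.5.** The following statements hold.

(1) $M(n,k)\le m$ if and only if $n\le\nu_k(m)$. In this case the embedding can be a sum pooling.

(2) If a random embedding into $\mathbb R^m$ has error at most $\delta$, then $p(m,k)\le\delta$.

(3) If $p_k(\mu)\le\delta$ for some $\mu$ on $\mathbb R^m$, then some random sum pooling into $\mathbb R^m$ has error at most $\delta$.

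***Proof*** We use two observations. First, if $F$ is monotone and $F(\{x\})$ is dominated by the vectors $F(\{y\})$, $y\in T$, then $F(\{x\})\le F(T)$.

Second, suppose that $\varphi:V\to\mathbb R^m$ takes finitely many values. Replace the values in each coordinate by their integer ranks, and put
$$F_c(S)=\sum_{v\in S}(k+1)^{\varphi_c(v)}.$$
This $F$ is monotone. Given $S\not\subseteq T$, cancel their common part to obtain multisets $S'\ne\emptyset$ and $T'$ with disjoint supports, and fix $x\in S'$. If $\varphi(x)$ is not dominated by the vectors $\varphi(y)$, $y\in T'$, then some coordinate $c$ satisfies
$$F_c(S)-F_c(T)\ge(k+1)^{\varphi_c(x)}-k(k+1)^{\varphi_c(x)-1}>0.$$

(1) The two observations give the two implications.

(2) Draw $x,y_1,\dots,y_k$ independently and uniformly from $n$ fixed elements of $V$, and let $T$ be the multiset of the $y_i$. By the first observation, applied to each realization of $F$, we have $\Pr[F(\{x\})\le F(T)]\ge p(m,k)$. Since $\Pr[x\in T]\le k/n$, the same probability is at most $\delta+k/n$. Let $n\to\infty$.

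(3) Draw the vectors $\varphi(v)$ independently from $\mu$ and apply the second observation. ∎

After ties are broken in each coordinate, statement (1) says that $M(n,k)$ is Dushnik's number. The first part of the next proposition is Spencer's argument [17].

**Proposition 2.6.** The following statements hold.

(1) $\nu_k(m)+1\le2^{2^m}$.

(2) The uniform distribution $\mu$ on a $k$-separated list of length $n$ satisfies $p_k(\mu)\le k/n$.

(3) $p(m,k)\ge(\nu_k(m)+1)^{-(k+1)}$. In particular, $p(m,2)\ge2^{-3\cdot2^m}$.

***Proof*** (1) Assign to each member $x$ of a $k$-separated list the family $\{R(x;y):y\ne x\}$, which consists of nonempty sets. Suppose that distinct members $x,x'$ receive the same family. Then $R(x';x)=R(x;y)$ for some $y\ne x$. This set is disjoint from $R(x;x')$, so $x$ is dominated by $x'$ and $y$, a contradiction. Hence $\nu_k(m)\le2^{2^m-1}$.

(2) $X$ can be dominated only if it equals some $Y_i$.

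(3) Draw $n=\nu_k(m)+1$ independent vectors from any $\mu$. Some member must be dominated by at most $k$ others. There are at most $n^{k+1}$ such events, and each has probability at most $p_k(\mu)$. ∎

### 2.3 Reviews of correlation and entropy inequalities

**Theorem 2.7.** [10, 12] Let $f_1,\dots,f_m$ be bounded, nonnegative, coordinatewise nondecreasing functions of a finite collection $Z$ of real random variables.

(1) If the variables are independent, then $\mathbb E\prod_c f_c\ge\prod_c\mathbb Ef_c$.

(2) If $Z$ consists of the entries of several independent uniform permutations of $[m]$, and the $f_c$ depend on pairwise disjoint sets of entries, then $\mathbb E\prod_c f_c\le\prod_c\mathbb Ef_c$.

We also use the chain rule and data processing, together with the following standard facts.

**Proposition 2.8.** [5] The following statements hold for discrete random variables.

(1) If $Z_1,\dots,Z_b$ are independent, then $\sum_iI(Z_i;N)\le H(N)$.

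(2) A nonnegative integer variable with mean $a$ has entropy at most $g(a)=\ln(1+a)+a\ln(1+1/a)$, where $g(0)=0$. The function $g$ is increasing and concave.

(3) For probability laws $P,Q$ and an event $E$, we have $Q(E)\ln(1/P(E))\le\mathrm{KL}(Q\|P)+\ln2$.

## 3. Exact embeddings over finite ground sets

### 3.1 Separated lists and independent families

**Definition 3.1.** [14] Sets $A_1,\dots,A_L\subseteq[m]$ are *$k$-independent* if any at most $k$ of them have a common element, even after some of the chosen sets are replaced by their complements. Let $\lambda_k(m)$ be the greatest such $L$.

Two partial functions with values in $\{0,1\}$ *conflict* if they are defined and different at some point. A family of partial functions *shatters* a set $B$ if every function $B\to\{0,1\}$ is the restriction of a member. The next lemma is the counting argument of Alon et al. [2].

**Lemma 3.2.** A family of at least $(2N)^t$ pairwise conflicting partial functions on $N$ points shatters at least $2^t$ sets.

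***Proof*** For $t=0$, the empty set is shattered. For $t\ge1$, split $(2N)^t$ members into pairs. At least $(2N)^{t-1}$ of these pairs conflict at a common point $a$. Let $\mathcal H_b$ consist of the members with value $b$ at $a$.

By induction, each $\mathcal H_b$ shatters at least $2^{t-1}$ sets, none of which contains $a$. The whole family shatters all these sets. It also shatters $B\cup\{a\}$ whenever both subfamilies shatter $B$. This gives at least $2^t$ sets. ∎

**Theorem 3.3.** For all $k\ge2$ and $m\ge1$,
$$\lambda_k(m)\le\log\nu_k(m)<m^2\lambda_k(m)+m.$$

***Proof*** The first inequality is Hajnal's construction [17]. Given $k$-independent sets $A_1,\dots,A_L$, define for $x\in\{0,1\}^L$
$$\varphi_c(x)=\sum_{\ell=1}^L2^{L-\ell}\bigl(x_\ell\oplus\mathbf 1[c\in A_\ell]\bigr).$$
If $x$ and $y$ first differ at position $\ell$, then $R(\varphi(x);\varphi(y))$ is $A_\ell$ when $x_\ell=0$, and is its complement when $x_\ell=1$. For a fixed $x$, any $k$ of these sets have a common element. Hence the $2^L$ vectors are $k$-separated.

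For the second inequality, take a $k$-separated list of length $n$. Break ties in each coordinate while preserving all strict inequalities. The list remains $k$-separated, and $R(y;x)$ is now the complement of $R(x;y)$.

Let $\mathcal P$ consist of the $N=2^{m-1}$ subsets of $[m]$ that contain $1$. For each member $x$, define a partial function on $\mathcal P$ by
$$h_x(A)=\begin{cases}1,&A=R(x;y)\text{ for some }y\ne x,\\0,&[m]\setminus A=R(x;y)\text{ for some }y\ne x.\end{cases}$$
The two cases cannot both hold, because $x$ would then be dominated by two other members. For $x\ne y$, the functions $h_x$ and $h_y$ conflict at whichever of $R(x;y)$ and $R(y;x)$ contains $1$.

Every shattered subset of $\mathcal P$ is a $k$-independent family. Indeed, choose at most $k$ of its sets, and choose which of them to complement. By shattering, there is a single $x$ for which all the resulting sets have the form $R(x;y)$. They have a common element, since $x$ is not dominated by at most $k$ other members.

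Writing $\lambda=\lambda_k(m)$, we conclude that at most $(N+1)^\lambda\le2^{m\lambda}$ sets are shattered. Lemma 3.2 with $t=m\lambda+1$ gives $n<2^{m(m\lambda+1)}$. ∎

### 3.2 Rates for multisets of fixed size

The following estimates go back to Kleitman and Spencer [14]. We include a proof, which counts private subsets as in [7].

**Proposition 3.4.** The following statements hold.

(1) If $m\ge k2^k\ln(2L)$ for a positive integer $L$, then $\lambda_k(m)\ge L$.

(2) For fixed $k\ge3$, we have $\log\lambda_k(m)\le\dfrac{2k-3}{(k-2)2^k}\,m+O(\log m)$.

***Proof*** (1) Independent uniform subsets $A_1,\dots,A_L$ fail to be $k$-independent with probability at most $(2L)^k(1-2^{-k})^m<1$.

(2) Let $L=\lambda_k(m)$ and $s=k-2$. Take $s$ disjoint groups, each containing $\lfloor L/s\rfloor$ sets of a largest family. For each choice of one set per group, some pattern of complementation gives an intersection of size at most $m/2^s$.

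By the pigeonhole principle, there is a collection $\mathcal E$ of at least $\lfloor L/s\rfloor^s/(2^sm)$ choices with the same pattern and the same intersection size $w$, where $1\le w\le m/2^s$. Complement whole groups according to this pattern, so that each $e\in\mathcal E$ has a plain intersection $E_e$.

If $e',e''\ne e$, choose sets $A'$ of $e'$ and $A''$ of $e''$ that do not occur in $e$. Independence gives $E_e\not\subseteq A'\cup A''$, and therefore $E_e\not\subseteq E_{e'}\cup E_{e''}$.

Put $u=\lceil w/2\rceil$. Call a $u$-subset of $E_e$ private if it lies in no $E_{e'}$ with $e'\ne e$. In any ordering of $E_e$, the first $u$ or the last $u$ elements form a private subset. Hence at least half of the $u$-subsets of $E_e$ are private, and
$$|\mathcal E|\le2\binom mu\Big/\binom wu\le4(w+1)\left(\frac{\mathrm e\,m}{4u}\right)^u.$$
The last power increases for $u\le m/4$, and $u\le2^{1-k}m+1/2$. It follows that
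$$s\log L\le2^{1-k}m\,(k-3+\log\mathrm e)+O(\log m).$$
Since $\log\mathrm e<3/2$, the statement follows. ∎

**Theorem 3.5.** For fixed $k$, the following statements hold.

(1) As $m\to\infty$, both $\log\log\nu_k(m)$ and $\log\log(1/p(m,k))$ equal $\log\lambda_k(m)+O(\log m)$. Moreover, $\log\lambda_k(m)=\Theta_k(m)$.

(2) If $k\ge3$, then as $n\to\infty$,
$$M(n,k)\ge(1-o(1))\,\frac{k-2}{2k-3}\,2^k\log\log n.$$

***Proof*** (1) The last assertion follows from Proposition 3.4 (1) and $\lambda_k(m)\le2^m$. The others follow from Theorem 3.3 and Proposition 2.6 (2), (3).

(2) For $m=M(n,k)$, we have $n\le\nu_k(m)$. Apply (1) and Proposition 3.4 (2). ∎

The coefficient in (2) is $4/3$ times Kierstead's coefficient $2^{k-2}$ for $k=3$, and the ratio increases to $2$.

**Example 3.6.** Let $k=2$ and $m=20$. The $\binom{19}{9}=92378$ subsets of $[20]$ that have ten elements and contain $1$ are $2$-independent. Thus twenty coordinates suffice for an exact embedding over $2^{92378}$ elements, or for error $2^{-92377}$ over an infinite ground set. By Example 2.3, twenty independent and identically distributed coordinates have error at least $(2/3)^{20}\approx3\cdot10^{-4}$.

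## 4. Random embeddings over infinite ground sets

### 4.1 The constant $\pi^2/6$

For the upper bound, each element receives a random permutation as its vector of scores. Ertl [8] used permutations in this way to estimate Jaccard similarity. The lower bound combines the Harris and Jensen inequalities, as Aldridge [1] did for group testing.

**Proposition 4.1.** The following statements hold.

(1) If $\mu$ is uniform on the permutations of $(1,\dots,m)$, then
$$p_k(\mu)\le\mathrm e\left(1+\frac mk\right)\exp\left(-\frac{\pi^2m}{6(k+1)}\right).$$

(2) For every $0<\eta<1$,
$$p(m,k)\ge\exp\left(-\frac{\pi^2m}{6(1-\eta)k}\right)-\exp\left(-\frac{\eta^2k}2\right).$$

***Proof*** (1) Fix $X$. If $X_c$ is its $i$-th largest entry, then $\max_jY_{j,c}\ge X_c$ has probability $1-(1-i/m)^k$. These events are increasing and depend on disjoint sets of entries. Put $\psi(u)=-\ln(1-(1-u)^k)$, a decreasing function. Theorem 2.7 (2) gives
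$$-\ln p_k(\mu)\ge\sum_{i=1}^m\psi(i/m)\ge m\int_{1/m}^1\psi(u)\,du.$$
Expanding the logarithm yields
$$\int_0^1\psi(u)\,du=\sum_{s\ge1}\frac1{s(sk+1)}\ge\frac{\pi^2}{6(k+1)}.$$
Since $(1-u)^k\le1/(1+ku)$, we also have
$$m\int_0^{1/m}\psi(u)\,du\le\int_0^1\ln\left(1+\frac m{kv}\right)dv\le1+\ln\left(1+\frac mk\right).$$
These three inequalities prove (1).

(2) Fix $\mu$ and put $\kappa=(1-\eta)k$. Draw $X\sim\mu$ and, independently, a Poisson number $J$ of vectors from $\mu$, where $\mathbb EJ=\kappa$. Let $q$ be the probability that these vectors dominate $X$.

The multiplicities of the support points in this sample are independent Poisson variables. Write $u_c(x)=\mu\{y:y_c\ge x_c\}$. Theorem 2.7 (1), applied conditionally on $X$, and Jensen's inequality give
$$q\ge\mathbb E\prod_c\bigl(1-\mathrm e^{-\kappa u_c(X)}\bigr)\ge\exp\Bigl(\sum_c\mathbb E\ln\bigl(1-\mathrm e^{-\kappa u_c(X)}\bigr)\Bigr).$$
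We have $\Pr[u_c(X)\le u]\le u$ for all $u\in[0,1]$. Hence each term in the sum is at least
$$\int_0^\infty\ln(1-\mathrm e^{-\kappa u})\,du=-\frac{\pi^2}{6\kappa}.$$
Finally, $q\le p_k(\mu)+\Pr[J>k]$, and the Chernoff bound gives
$$\Pr[J>k]\le\mathrm e^{-\kappa}(\mathrm e\kappa/k)^k\le\mathrm e^{-\eta^2k/2}.\qquad∎$$

Statement (2) gives no information when $m$ is much larger than $k^2$. Example 3.6 shows that its subtracted term cannot simply be removed. Smaller errors require another argument.

### 4.2 Halving the undominated coordinates

We construct a law under which domination is likely and whose relative entropy from the product law is small. The construction repeatedly halves the set of undominated coordinates. Such halving also underlies the lower bound of [13]. Here each step must have a small information cost, which we obtain by resampling a block of vectors conditionally on a vector of counts.

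**Lemma 4.2.** Let $(X,R)$ be a random pair with $X\sim\mu$, $R\subseteq[m]$ and $\mathbb E|R|\le r$, where $r>0$. For every integer $b\ge1$, the pair can be coupled with $\mathbf Y=(Y_1,\dots,Y_b)\sim\mu^b$ so that the following statements hold.

(1) $\mathbb E|R\cap R(X;\mathbf Y)|\le r/2$.

(2) $I((X,R);\mathbf Y)\le r\left(1+\ln\left(1+\dfrac m{br}\right)\right)$.

***Proof*** Let $(X_i,R_i)_{i\le b}$ be independent copies of $(X,R)$. Define $N=(N_1,\dots,N_m)$ by
$$N_c=|\{i:c\in R_i\}|.$$
Given $N$, draw a second block $(Y_i,R_i')_{i\le b}$ from the conditional law of the first block, independently of the first block. Identify $(X,R)$ with $(X_1,R_1)$. The two blocks have the same law, so $\mathbf Y\sim\mu^b$.

(1) Let $G_c$ be the event $\max_iX_{i,c}>\max_iY_{i,c}$. The blocks are exchangeable given $N$, so $\Pr[G_c\mid N]\le1/2$. The joint law of $(X_i,R_i,\mathbf Y)$ does not depend on $i$. Therefore
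$$\mathbb E|R\cap R(X;\mathbf Y)|=\frac1b\sum_{i=1}^b\mathbb E|R_i\cap R(X_i;\mathbf Y)|\le\frac1b\sum_c\mathbb E[N_c\mathbf 1_{G_c}]\le\frac1{2b}\sum_c\mathbb EN_c\le\frac r2.$$

(2) Data processing, symmetry and Proposition 2.8 (1), (2) give
$$I((X,R);\mathbf Y)\le I((X_1,R_1);N)\le\frac{H(N)}b\le\frac1b\sum_cg(\mathbb EN_c)\le\frac mb\,g\left(\frac{br}m\right).$$
Now use $g(a)\le a(1+\ln(1+1/a))$. ∎

**Lemma 4.3.** Let $j\ge1$ and $t\ge0$ be integers, and put
$$K=j-1+\sum_{i=0}^{t-1}\lceil j2^{-i/2}\rceil.$$
Then $K\le5j+t$, and $K=t$ when $j=1$. For every $\mu$, there is a law $Q$ of $(X,Y_1,\dots,Y_K)$ with $X\sim\mu$ such that
$$\mathbb E_Q|R(X;Y_1,\dots,Y_K)|\le\frac m{j2^t},\qquad\mathrm{KL}(Q\|\mu^{K+1})\le\frac{6m}j.$$

***Proof*** The bound on $K$ follows from $\sum_{i\ge0}2^{-i/2}<4$. Put $r_i=m/(j2^i)$ and $b_i=\lceil j2^{-i/2}\rceil$.

Draw $X,Y_1,\dots,Y_{j-1}$ independently from $\mu$, and let $R_0=R(X;Y_1,\dots,Y_{j-1})$. By symmetry, each coordinate belongs to $R_0$ with probability at most $1/j$. Hence $\mathbb E|R_0|\le r_0$.

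For $i=0,\dots,t-1$, apply Lemma 4.2 to $(X,R_i)$ with parameters $r_i$ and $b_i$. Draw the next block $\mathbf Y^{(i)}$ from the resulting conditional law given $(X,R_i)$, independently of the rest of the past. Put $R_{i+1}=R_i\cap R(X;\mathbf Y^{(i)})$. Then $\mathbb E|R_{i+1}|\le r_{i+1}$, and $R_t=R(X;Y_1,\dots,Y_K)$.

Each block has marginal law $\mu^{b_i}$. Its term in the chain rule for relative entropy is therefore $I((X,R_i);\mathbf Y^{(i)})$. Since $m/(b_ir_i)\le2^{3i/2}$, we obtain
$$\mathrm{KL}(Q\|\mu^{K+1})\le\frac mj\sum_{i\ge0}2^{-i}\Bigl(1+\bigl(1+\tfrac{3i}2\bigr)\ln2\Bigr)=(2+5\ln2)\frac mj\le\frac{6m}j.\qquad∎$$

**Proposition 4.4.** The following statements hold.

(1) If integers $j\ge1$ and $t\ge0$ satisfy $2^t\ge2m/j$ and $5j+t\le k$, then
$$p(m,k)\ge\tfrac14\,\mathrm e^{-12m/j}.$$

(2) For all $k\ge2$ and $m\ge1$,
$$\ln(1/p(m,k))\le22m+5\cdot2^{16m/2^k}.$$

***Proof*** Fix $\mu$.

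(1) Under the law of Lemma 4.3, the expected number of undominated coordinates is at most $1/2$. Thus $X$ is dominated by $K\le k$ vectors with probability at least $1/2$. Proposition 2.8 (3) gives $\ln(1/p_k(\mu))\le12m/j+2\ln2$.

(2) Put
$$r=16m/2^k,\qquad\beta=2^{-m-2},\qquad\theta=\beta^2\,2^{-3\cdot2^r}.$$
For $A\subseteq[m]$ with $|A|\le r$, let $f_A(x)$ be the probability that $A\cap R(x;Y,Y')=\emptyset$, where $Y,Y'$ are independent with law $\mu$. Let $B_A=\{x:f_A(x)<\theta\}$.

We claim that $\mu(B_A)<\beta$. This is clear for $A=\emptyset$. If it fails for a nonempty $A$, condition $\mu$ on $B_A$ and project onto the coordinates in $A$. The resulting distribution $\mu'$ satisfies
$$p_2(\mu')<\theta/\beta^2\le2^{-3\cdot2^{|A|}},$$
which contradicts Proposition 2.6 (3). Hence the union $B$ of all the sets $B_A$ has $\mu(B)\le1/4$.

Apply Lemma 4.3 with $j=1$ and $t=k-2$, and write $R=R(X;Y_1,\dots,Y_{k-2})$. Then $\mathbb E|R|\le r/4$. With probability at least $1/2$, both $|R|\le r$ and $X\notin B$ hold. In that case, draw $(Y_{k-1},Y_k)$ from $\mu^2$ conditioned on $R\cap R(X;Y_{k-1},Y_k)=\emptyset$. Otherwise draw this pair from $\mu^2$.

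The last step adds at most $\ln(1/\theta)$ to the relative entropy, and $X$ is now dominated with probability at least $1/2$. Proposition 2.8 (3) gives
$$\ln(1/p_k(\mu))\le2\bigl(6m+(2m+5+3\cdot2^r)\ln2\bigr)\le22m+5\cdot2^r.\qquad∎$$

### 4.3 The optimal dimension

From now on, write $\Lambda=\ln(1/\delta)$ and assume $\Lambda\ge3$.

**Proposition 4.5.** Random sum poolings with error at most $\delta$ exist in each of the following dimensions.

(1) $m\le\dfrac6{\pi^2}(k+1)\bigl(\Lambda+O(\ln\Lambda)\bigr)$, with an absolute implied constant.

(2) $m\le4k\min\{\Lambda,\,2^k\ln\Lambda\}$.

***Proof*** By Proposition 2.5 (3), it suffices to find $\mu$ with $p_k(\mu)\le\delta$.

(1) Put $z=m/(k+1)$. Proposition 4.1 (1) gives
$$\ln p_k(\mu)\le1+\ln(1+3z/2)-\pi^2z/6.$$
This is at most $-\Lambda$ once $z\ge(6/\pi^2)(\Lambda+C\ln\Lambda)$ for a sufficiently large absolute constant $C$.

(2) For $z\ge6$, the same expression is at most $-z/2$. Hence $m=\lceil2(k+1)\Lambda\rceil\le4k\Lambda$ suffices.

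Now suppose that $2^k\ln\Lambda<\Lambda$. Then $L=\lceil\log(k/\delta)\rceil\le3\Lambda$, so $\ln(2L)\le3\ln\Lambda$. For $m=\lceil3k2^k\ln\Lambda\rceil$, Proposition 3.4 (1) and Theorem 3.3 provide a $k$-separated list of length $2^L\ge k/\delta$. Apply Proposition 2.6 (2). ∎

**Theorem 4.6.** Let $k\ge2$ and $\Lambda=\ln(1/\delta)\ge3$. The following statements hold.

(1) For all such $k$ and $\delta$,
$$\frac1{100}\min\{\Lambda,\,2^k\ln\Lambda\}\le D(k,\delta)\le4k\min\{\Lambda,\,2^k\ln\Lambda\}.$$

(2) We have
$$D(k,\delta)\ge\frac\Lambda{24}\left\lfloor\frac{k-\log\Lambda}5\right\rfloor.$$
In particular, for every fixed $\varepsilon>0$, $D(k,\delta)=\Theta_\varepsilon(k\Lambda)$ whenever $k\ge(1+\varepsilon)\log\Lambda$.

(3) If $\Lambda\to\infty$ and $k\le(1-\varepsilon)\log\Lambda$ for a fixed $\varepsilon>0$, then $D(k,\delta)=o(\Lambda)$.

(4) If $\Lambda\to\infty$ and $\Lambda=o(k)$, then
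$$D(k,\delta)=\left(\frac6{\pi^2}+o(1)\right)k\Lambda.$$

***Proof*** The upper bounds, including (3), follow from Proposition 4.5. For the lower bounds, let $m=D(k,\delta)$. Proposition 2.5 (2) gives $p(m,k)\le\mathrm e^{-\Lambda}$.

(1) If $\Lambda\le100$, the bound follows from $m\ge1$. Otherwise Proposition 4.4 (2) implies that $m\ge\Lambda/44$ or
$$m\ge2^{k-4}\log(\Lambda/10)\ge2^{k-5}\ln\Lambda.$$

(2) Put $j=\lfloor(k-\log\Lambda)/5\rfloor$. We may assume $j\ge1$. Suppose that $m<j\Lambda/24$, and put $t=\lfloor\log\Lambda\rfloor$. Then $2^t>\Lambda/2>2m/j$ and $5j+t\le k$. Proposition 4.4 (1) gives
$$p(m,k)>\tfrac14\,\mathrm e^{-\Lambda/2}\ge\mathrm e^{-\Lambda},$$
a contradiction.

If $k\ge(1+\varepsilon)\log\Lambda$, then $k-\log\Lambda\ge\varepsilon k/(1+\varepsilon)$. When the last quantity is at least $5$, we obtain $m=\Omega_\varepsilon(k\Lambda)$. Otherwise $k$ and $\Lambda$ are bounded in terms of $\varepsilon$, and $m\ge1$ suffices.

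(4) Apply Proposition 4.1 (2) with $\eta=\sqrt{2\Lambda/k}=o(1)$. The subtracted term equals $\delta$, so
$$\exp\left(-\frac{\pi^2m}{6(1-\eta)k}\right)\le2\delta.$$
Hence $m\ge(6/\pi^2)(1-\eta)\,k\,(\Lambda-\ln2)$. ∎

By Example 2.3, independent and identically distributed coordinates exceed the optimal dimension in (4) by an asymptotic factor of at least $\pi^2/6$. In the range of (3), the factor is unbounded.

The lower bounds assume no regularity of the embedding. On $V=\mathbb R^d$, the upper bounds also hold with continuous weights and error $2\delta$, for pairs whose distinct points are at least a prescribed distance $\rho>0$ apart. To see this, take a uniformly shifted grid whose cells have diameter less than $\rho$, and draw one vector from $\mu$ per cell. Multiply the weights in Proposition 2.5 by a nonnegative continuous cutoff that vanishes on cell boundaries and equals $1$ outside a thin margin. The separation argument involves at most $k+1$ points, and the margin can be chosen so that they all avoid it with probability at least $1-\delta$.

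## 5. Conclusion

This article determines the dimension needed to represent multiset inclusion with error $\delta$, up to a constant factor above the threshold $k\approx\log\ln(1/\delta)$. The leading constant is $6/\pi^2$ when $\delta\to0$ and $\ln(1/\delta)=o(k)$. For fixed $k$, the optimal rates of both exact and random embeddings equal the rate of $k$-independent families. The value of that rate for $k\ge3$, and the leading constant when $\ln(1/\delta)$ is of order $k$ or larger, are not determined here.
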